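# The $G/G/\infty$ estimation problem: the parametric rate without a model for the arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the service time distribution $G$ of an infinite-server queue from unmatched arrival and departure epochs observed on $[0,T]$. The service times are i.i.d. and independent of the input. We construct one estimator that is pointwise $\sqrt T$-consistent and asymptotically normal for every $G$ and every aperiodic simple stationary ergodic input of finite intensity. The law of the input is unknown, and no mixing or spectral condition is imposed. For periodic input, $G$ is determined only up to a shift by a period, and it is estimated at the same rate up to that shift. These results persist when only a random fraction of the arrivals is recognized, and when the departures are mixed with an independent thinning of any process of finite intensity that is jointly stationary and ergodic with the input. Here the recognition probability must be known to be bounded away from zero, and the retention probability away from one. For deterministic arrival sequences of bounded load, and a known scale bound on $G$, we prove a non-asymptotic risk bound in terms of an aperiodicity index. Its constant is exponential in the load, which we show to be unavoidable in the presence of spurious epochs.

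*Keywords:* $G/G/\infty$ queue; identifiability; nonparametric estimation; probability generating functional; rates of convergence

## 1. Introduction

### Background and motivation

Customers enter an infinite-server system at epochs $\tau_j$ and leave at $t_j=\tau_j+\sigma_j$, where the $\sigma_j$ are independent draws from $G$. An observer records the epochs but cannot tell which departure belongs to which arrival. The problem is to recover $G$.

For Poisson input of rate $\lambda$, Brown [5] obtained a consistent estimator from the formula
$$1-D(x)=\big(1-G(x)\big)e^{-\lambda x},\tag{1.1}$$
where $D$ is the distribution of the distance from a departure to the preceding arrival. Goldenshluger [9] analyzed the Cox–Lewis estimator [6], which counts arrival–departure pairs at lag at most $x$ and subtracts the expected number of false pairs. He proved that it converges at the rate $T^{-1/2}$ for every $G$. He obtained the same rate from superposed data, in which arrivals and departures are not told apart.

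These constructions remove the effect of the other customers by computing it from the Poisson law. For general stationary input, the classical substitute is the cross-spectrum of input and output. Brillinger [4] derived asymptotically normal estimators in this way under regularity conditions. Mori [13] proved identifiability for ergodic input whose spectrum is the whole line.

The cross-spectrum sees the characteristic function of $G$ only on the spectrum of the input. If customers come from two timetables with periods $1$ and $\sqrt2$, that spectrum is a discrete set. Cross-covariances are also biased by spurious epochs that are correlated with the arrivals. We therefore ask for which inputs $G$ can be recovered, at what rate, and how clean the data must be.

Our starting point is that the independence of $\sigma_j$ alone gives a factorization. For a test function $h$,
$$\mathrm E\prod_k h(t_k-\tau_j)=\Big(\int h\,\mathrm dG\Big)\,U(h),\tag{1.2}$$
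where $U$ collects all other customers. Formula (1.1) is a time-reversed instance in which $U$ is known. But $U$ need not be known. The left-hand side vanishes on the hyperplane $\{h:\int h\,\mathrm dG=0\}$, and its gradient there is a multiple of $G$. We locate a point of this hyperplane from the data and compute the gradient. The main difficulty is that $U$ has zeros of its own, which must be told apart from the wanted one.

### Main results

(a) For every $G$ and every aperiodic simple stationary ergodic input of finite intensity, our estimator of the mass of a bounded interval is $\sqrt T$-consistent and asymptotically normal (Theorem 1). It uses no information on $G$ or on the law of the input.

(b) Among simple stationary ergodic inputs of finite intensity, periodicity is the only obstruction. For periodic input, $G$ is identifiable exactly up to shifts by periods, and the rate $T^{-1/2}$ holds up to such a shift. In particular, the spectral condition of [13] is unnecessary (Corollary 1).

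(c) The same estimator works when each arrival is recognized only with probability $\pi$, the others being mixed with the departures. It also tolerates spurious epochs obtained by retaining, independently with probability $p$, the points of any process of finite intensity that is jointly stationary and ergodic with the input. It needs a known $q>0$ with $\pi\ge q$ and $p\le1-q$. Identifiability can fail at $\pi=0$ and at $p=1$.

(d) For deterministic sequences with at most $\rho$ arrivals and spurious candidates per unit time, and $G$ obeying a known scale bound, the mean squared error on a fixed interval is $O(e^{C\rho}\gamma_T^{-4}T^{-1})$. Here $\gamma_T$ is an explicit aperiodicity index (Theorem 2). With spurious epochs, no estimator avoids exponential dependence on $\rho$ (Theorem 3).

### Further related literature

Identifiability was studied by Milne [12] for Poisson input and by Ross [15] for renewal input. Brown's method was extended in [2]. Schweer and Wichelhaus [16] proved a functional central limit theorem for it in discrete time, for i.i.d. arrival counts and under moment conditions. Queue-length data are treated in [8] for homogeneous and in [10] for inhomogeneous Poisson input.

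Two ingredients of our argument have earlier counterparts. The zeros of the generating function of a sum of independent indicators encode their success probabilities; see Pitman [14]. The use of conditional centering in place of mixing in a central limit theorem appears in Jensen and Künsch [11].

### Organization of the paper

Section 2 describes the model, and Section 3 gives three preliminary results. The estimator and the main theorems are in Section 4, followed by concluding remarks in Section 5. The appendices contain the proofs.

## 2. Problem formulation

Let $\varepsilon_x$ be the unit mass at $x$. The arrivals form a simple point process $M=\sum_j\varepsilon_{\tau_j}$ on $\mathbb R$, indexed in increasing order. A second point process $R=\sum_l\varepsilon_{y_l}$ lists the candidates for spurious epochs. The two may depend on each other arbitrarily, and they may be deterministic. We assume that for some $\rho\ge1$
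$$\mathrm E(M+R)(J)\le\rho\quad\text{for every closed interval }J\text{ of length one}.\tag{2.1}$$
For stationary processes this only says that the intensities are finite.

Given $(M,R)$, the following variables are independent:

- service times $\sigma_j$ with distribution $G$;
- recognition indicators $\varkappa_j\sim\text{Bernoulli}(\pi)$;
- retention indicators $\zeta_l\sim\text{Bernoulli}(p)$.

We allow $G$ to be any probability distribution on $\mathbb R$. Put $t_j=\tau_j+\sigma_j$, $N=\sum_j\varepsilon_{t_j}$ and
$$A=\sum_j\varkappa_j\varepsilon_{\tau_j},\qquad S=N+\sum_j(1-\varkappa_j)\varepsilon_{\tau_j}+\sum_l\zeta_l\varepsilon_{y_l}.$$
The data are $\mathcal D_T=(A,S)|_{[0,T]}$. The only further information is a number $q\in(0,1]$ such that
$$\pi\ge q,\qquad p\le1-q.\tag{2.2}$$
This covers three observation schemes and their combinations.

(i) *Arrival–departure data:* $\pi=1$, $p=0$, $q=1$, so that $(A,S)=(M,N)$.

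(ii) *Partly superposed data:* $p=0$, and only a fraction $\pi$ of the arrivals is marked as such.

(iii) *Contaminated data:* $p>0$. Since a Cox process is a $p$-thinning of another Cox process, this includes Poisson noise whose random intensity depends on the arrivals.

The target is $G(I)$ for a bounded interval $I$. In the queueing setting, $I=[0,x_0]$ gives $G(x_0)$. Sums and products over $s\in S$ count points with multiplicity. Positive constants $c,C$ may change from line to line.

## 3. Preliminaries

Fix a scale $L\ge1$ and put
$$K(x)=\frac1{\cosh^2x},\qquad K_b(x)=K\Big(\frac{x-b}{L}\Big),\qquad w(b)=\int K_b\,\mathrm dG.$$
Let $\mathcal H_b$ be the set of measurable $h:\mathbb R\to\mathbb C$ with $|h|\le1$ and $|1-h|\le2K_b$. Write $Gh(y)=\int h(y+x)\,\mathrm dG(x)$ and $\tau_{kj}=\tau_k-\tau_j$. Define
$$a_j=\varkappa_j\,2^{\,1-A([\tau_j-1,\tau_j+1])},\qquad Y_j(h)=a_j\prod_{s\in S}h(s-\tau_j).$$
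The weights $a_j$ discount bursts of arrivals, so that first moments will suffice.

The first statement is the precise form of (1.2).

**Proposition 1.** *For $h\in\mathcal H_b$ one has $\mathrm E[Y_j(h)\mid M,R]=\pi\,Gh(0)\,U_j(h)$, where*
$$U_j(h)=\prod_{k\ne j}Gh(\tau_{kj})\Big\{\pi2^{-\mathbf 1(|\tau_{kj}|\le1)}+(1-\pi)h(\tau_{kj})\Big\}\prod_l\Big\{1-p+p\,h(y_l-\tau_j)\Big\}.\tag{3.1}$$
*Almost surely the products converge absolutely.*

Let $a_j^T$ be $a_j$ computed from $A|_{[0,T]}$, and set
$$F_T(h)=\frac1T\sum_{\tau_j\in[0,T]}a_j^T\prod_{s\in S\cap[0,T]}h(s-\tau_j),\qquad Q_T(h)=\frac\pi T\sum_{\tau_j\in[0,T]}U_j(h).$$
The functional $F_T$ is observable. We compare it with a conditional mean given $(M,R)$, which is why no mixing of the input is needed.

**Proposition 2.** *Let $e_T(h)=F_T(h)-Gh(0)\,Q_T(h)$. For $T\ge1$ and $h\in\mathcal H_b$,*
$$|Q_T(h)|\le2,\qquad \mathrm E|e_T(h)|^2\le\frac{C_L\,\rho\,(1+|b|)}{T},$$
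*where $C_L$ depends on $L$ only.*

The function $w$ is smooth and vanishes at infinity. Put $w_*=\max_bw(b)$, $z_*=1/w_*$ and $\phi(x)=\min(x^2,1)$. For every $G$ we have $w_*\to1$ as $L\to\infty$. At a coarse enough scale, $w$ has a single highest peak.

**Proposition 3.** *If $w_*\ge8/9$, then $w$ has a unique maximizer $b_*$, and*
$$w(b)\le w_*-\tfrac1{36}\,\phi\big((b-b_*)/L\big),\qquad b\in\mathbb R.$$

## 4. Estimation of service time distribution

### 4.1. Construction of the estimator

We use the test functions $h=1-zK_b+u\mathbf 1_I$ and regard $F_T,Q_T,e_T$ as functions of $(b,z,u)$. Then
$$F_T=\big[1-zw(b)+uG(I)\big]\,Q_T+e_T.\tag{4.1}$$
When $u$ is omitted, it equals zero. The variable $z$ ranges over $[1,\bar z]$, where $\bar z=1+q/8$.

Suppose $z_*<\bar z$. For $z<z_*$ all factors in (3.1) are positive, whatever the input. At $z=z_*$ the bracket in (4.1) vanishes at $b=b_*$. The factor of another customer $k$ vanishes only if $\tau_{kj}=b-b_*$. Unless the input is periodic, a positive fraction of the customers $j$ have no such partner. The wanted zero is therefore the one with the smallest $z$.

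Given a zero $(\hat b,\hat z)$ of $F_T$, we define
$$\hat G(I)=-\frac{\partial_uF_T}{z\,\partial_zF_T}(\hat b,\hat z,0)=\frac{\sum_j\sum_s\omega_{js}\,\mathbf 1_I(s-\tau_j)}{\hat z\sum_j\sum_s\omega_{js}\,K_{\hat b}(s-\tau_j)},\tag{4.2}$$
where
$$\omega_{js}=a_j^T\prod_{s'\ne s}\big[1-\hat zK_{\hat b}(s'-\tau_j)\big].$$
Here $\tau_j$ runs over the observed points of $A$, and $s,s'$ over those of $S$. Thus (4.2) is a pair count of Cox–Lewis type, with signed weights under which false pairs cancel on average.

The rules below select the zero, with ties broken lexicographically. If no zero is available or the denominator vanishes, we set $\hat G(I)=0$.

### 4.2. Stationary input

Choose $\delta_T\to0$ with $\log\delta_T=o(\log T)$, for instance a negative power of $\log T$. For $L=1,2,\dots$ let
$$\mathcal Z_L=\big\{(b,z):\ z\ge1,\ \ z+\delta_T(1+|b|)\le\bar z,\ \ F_T(b,z)=0\big\}.$$
Let $\hat L$ be the least $L$ with $\mathcal Z_L\neq\varnothing$. Let $(\hat b,\hat z)$ minimize $z+\delta_T|b|$ over $\mathcal Z_{\hat L}$, and define $\hat G$ by (4.2) with $L=\hat L$.

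Call $d$ a *period* if $M(\cdot-d)=M$ almost surely. For a nonzero $M$, the periods form a discrete group $\mathcal P$. The input is *aperiodic* if $\mathcal P=\{0\}$.

**Theorem 1.** *Let $(M,R)$ be jointly stationary and ergodic with finite intensities, let $M$ be simple with positive intensity, and let (2.2) hold. Let $G$ be arbitrary.*

(i) *If $M$ is aperiodic, then for any bounded intervals $I_1,\dots,I_n$ the vector*
$$\sqrt T\,\big(\hat G(I_i)-G(I_i)\big)_{i\le n}$$
*converges in distribution, as $T\to\infty$, to a centered, possibly degenerate, Gaussian vector.*

(ii) *In general, the distributions $G(\cdot-d)$, $d\in\mathcal P$, all give the same law of the data. There are $\mathcal P$-valued variables $d_T=O_P(1)$, depending on the data and on $G$, such that for every bounded interval $I$*
$$\hat G(I)-G(I-d_T)=O_P(T^{-1/2}).$$

**Corollary 1.** *Under the assumptions of Theorem 1, two distributions $G$ and $G'$ give the same law of $(A,S)$ if and only if $G'=G(\cdot-d)$ for some $d\in\mathcal P$.*

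**Remark 1.** (a) The distribution $G$ may be singular and may have infinite mean. The system need never empty, and the arrival counts may have infinite variance. The ergodic averages of the input may converge arbitrarily slowly. The two timetables of Section 1, with independent uniform phases, fall under part (i).

(b) Neither $p=1$ nor $\pi=0$ can be allowed. If $p=1$, let $R$ be an independent random translation of $M$ with displacement law $G'$. Exchanging $G$ and $G'$ leaves the law of the data unchanged. If $\pi=0$, let $M_d$ be the union of a Poisson process and its shift by $d$. The input $M_1$ with $G=\varepsilon_2$ and the input $M_2$ with $G=\varepsilon_1$ give the same superposed process.

### 4.3. Deterministic input

Now let $M$ and $R$ be fixed sequences satisfying (2.1). Define the aperiodicity index
$$\gamma_T=\inf_{|d|\le2}\ \frac1T\sum_{\tau_j\in[0,T]}\ \prod_{k\ne j}\phi(\tau_{kj}-d)$$
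and the class
$$\mathcal G_q=\Big\{G:\int\tanh^2x\,\mathrm dG(x)\le q/40\Big\}.$$
Every $G$ belongs to $\mathcal G_q$ once the unit of time is long enough. An upper bound on one high quantile of $|\sigma|$ suffices to choose such a unit.

Take $L=1$, and let $(\hat b,\hat z)$ be a zero of $F_T$ in $[-1,1]\times[1,\bar z]$ with the smallest $z$. Let $\tilde G(I)$ be (4.2) truncated to $[0,1]$.

**Theorem 2.** *Let $M,R$ be deterministic, and let (2.1) and (2.2) hold. For $T\ge1$ and every interval $I\subset[-x_0,x_0]$,*
$$\sup_{G\in\mathcal G_q}\mathrm E\big|\tilde G(I)-G(I)\big|^2\le\frac{e^{C\rho+4x_0}}{\gamma_T^4\,T},$$
*where $C$ depends on $q$ only.*

**Theorem 3.** *Let $0<q<1$, $\pi=1$, $p=1-q$ and $\tau_j=4j$, so that $\gamma_T\ge1/4$. Let $I=[0,\sqrt q/14]$. For all $\rho\ge2$ and $T\ge1$,*
$$\inf_{\check G}\ \sup_{R}\ \sup_{G\in\mathcal G_q}\mathrm E\big|\check G-G(I)\big|^2\ge c\,\min\Big\{1,\frac{q^{-\rho/2}}{T}\Big\}.$$
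*The infimum is over all estimators, $R$ ranges over deterministic sequences satisfying (2.1), and $c>0$ depends on $q$ only.*

**Remark 2.** (a) Long gaps between arrivals are not needed to bound $\gamma_T$ from below. Suppose that for each $|d|\le2$ at least $cT$ arrivals $\tau_j\in[0,T]$ have no other arrival within distance $\eta\le1$ of $\tau_j+d$. Then $\gamma_T\ge c\eta^{4\rho}$.

(b) In the setting of Theorem 3, the two bounds show that a small fixed accuracy requires, and is achieved with, a horizon $T=e^{\Theta(\rho)}$.

## 5. Concluding remarks

1. We do not claim efficiency. For clean data with Poisson input, the variance of the Cox–Lewis estimator grows only linearly with the arrival rate [9], which is much better than the bound of Theorem 2 in heavy traffic. Theorem 3 shows that an exponential constant is necessary under contamination. It says nothing about clean data.

2. Fully superposed data with unknown input are not covered. The counterexample in Remark 1(b) uses deterministic service, and we do not know whether a non-degenerate $G$ is always identifiable there up to periods. Batch arrivals, and inputs that react to past departures, are also outside the scope of our theorems.

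## Appendix A: Proofs for Section 3

We use the following properties of $K$:
$$\int K=2,\qquad K''=4K-6K^2,\qquad K(x+y)\le e^{2|y|}K(x).$$
Call a positive function *tame* if it varies by at most a factor $e^2$ on every unit interval. The function $K_b$ is tame, and so are sums and mixtures of its translates. By (2.1), $\mathrm EN(J)=\int\mathrm EM(J-x)\,\mathrm dG(x)\le\rho$ for unit intervals $J$. Hence, for tame $f$ and for $B$ equal to the line or a half-line,
$$\mathrm E\int_Bf\,\mathrm d(M+N+R)\le C\rho\int_Bf(x)\,\mathrm dx.\tag{A.1}$$
In particular, the tame function
$$W(t)=\sum_kw(t-\tau_k)+\int K_t\,\mathrm d(M+R)$$
satisfies $\mathrm EW(t)\le CL\rho$. Almost surely it is finite for all $t$.

### A.1. Proof of Proposition 1

By definition,
$$Y_j(h)=\varkappa_jh(\sigma_j)\prod_{k\ne j}h(\tau_{kj}+\sigma_k)\Big\{\varkappa_k2^{-\mathbf 1(|\tau_{kj}|\le1)}+(1-\varkappa_k)h(\tau_{kj})\Big\}\prod_l\big\{1-\zeta_l+\zeta_lh(y_l-\tau_j)\big\}.$$
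This product and (3.1) converge absolutely, by $|1-h|\le2K_b$ and (A.1). Given $(M,R)$, the factors are independent and bounded by one in modulus. The claim follows by bounded convergence. ∎

### A.2. Proof of Proposition 2

If an interval of length at most one contains $k$ recognized arrivals, their weights $a_j$ sum to at most $k2^{1-k}\le1$. The same holds for $a_j^T$ inside $[0,T]$. Split $[0,T]$ into $\lceil T\rceil$ equal intervals, and put $\Lambda(s)=\int_0^TK_b(s-t)\,\mathrm dt$. Then
$$\sum_{\tau_j\in[0,T]}a_j\le\sum_{\tau_j\in[0,T]}a_j^T\le2T,\qquad\sum_{\tau_j\in[0,T]}a_jK_b(s-\tau_j)\le C\Lambda(s).\tag{A.2}$$
The function $\Lambda$ is tame, and
$$\Lambda\le2L,\qquad\int\Lambda=2LT,\qquad\int_{[0,T]^c}\Lambda\le\int|x|K_b(x)\,\mathrm dx\le C_L(1+|b|).$$
Since $\pi U_j(h)$ is the conditional mean of $Y_j(h)$ with the factor $h(\sigma_j)$ removed, (A.2) gives $|Q_T|\le2$.

*Edge effects.* Put $F_T^\circ=T^{-1}\sum_{\tau_j\in[0,T]}Y_j$. We have $a_j^T=a_j$ unless $\tau_j$ is within distance one of $0$ or $T$. Also $|1-\prod x_i|\le\sum|1-x_i|$ when all $|x_i|\le1$. Therefore
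$$T|F_T-F_T^\circ|\le2+C\int_{[0,T]^c}\Lambda\,\mathrm dS,$$
and (A.1) yields
$$\mathrm E|F_T(h)-F_T^\circ(h)|\le C_L\rho(1+|b|)/T.\tag{A.3}$$
As $|F_T-F_T^\circ|\le4$, the second moment obeys a bound of the same form.

*Fluctuations.* By Proposition 1, $\mathrm E[F_T^\circ\mid M,R]=Gh(0)Q_T$. We apply the Efron–Stein inequality [3, Theorem 3.1] conditionally on $(M,R)$. It bounds the variance of a function of independent variables by half the sum of the expected squared changes caused by resampling one variable. It extends to countably many variables by martingale convergence. By (A.2), the change in $TF_T^\circ$ is at most

- $C[\Lambda(t_k)+\Lambda(t_k')]$ when $\sigma_k$ is resampled and $t'_k$ is the new departure;
- $C\Lambda(y_l)$ when $\zeta_l$ is resampled;
- $C\Lambda(\tau_k)+4\cdot\mathbf 1_{[-1,T+1]}(\tau_k)$ when $\varkappa_k$ is resampled, where the last term covers all summands with $|\tau_{kj}|\le1$.

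By $\Lambda\le2L$ and (A.1), the expected sum of squares is at most $C_L\rho T$. ∎

### A.3. Proof of Proposition 3

By scaling, take $L=1$. Jensen's inequality gives $w''\le4w-6w^2$. Hence $w''\le-3/8$ wherever $w\ge3/4$.

Let $b_*$ be any maximizer. The asserted inequality is clear if $w(b)<w_*-1/36$, so suppose $w(b)\ge w_*-1/36\ge31/36$. For $b'$ between $b$ and $b_*$, unimodality of $K$ gives
$$K_{b'}\ge\min(K_b,K_{b_*})\ge K_b+K_{b_*}-1.$$
Thus $w(b')\ge31/36+8/9-1=3/4$. Since $w'(b_*)=0$, Taylor's formula yields $w(b)\le w_*-\frac3{16}(b-b_*)^2$. This proves the inequality, and uniqueness follows from it. ∎

## Appendix B: Proofs for Section 4

### B.1. Auxiliary results

**Lemma 1.** *Let $b_0\in\mathbb R$, $z_0\in[1,\bar z]$ and $0<r\le\inf_IK_{b_0}$. There is an absolute constant $c_0>0$ such that $1-zK_b+u\mathbf 1_I\in\mathcal H_{b_0}$ on a neighborhood of the complex polydisc*
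$$\mathbb D=\{|b-b_0|\le c_0,\ |z-z_0|\le c_0,\ |u|\le c_0r\}.$$
*Let $\mathbb D'$ be the concentric polydisc with half the radii. Let $\partial$ be a partial derivative of order at most two that contains $i$ differentiations in $u$. Then, for $T\ge1$,*
$$r^i\sup_{\mathbb D'}|\partial Q_T|\le C,\qquad r^{2i}\,\mathrm E\sup_{\mathbb D'}|\partial e_T|^2\le C_L\rho(1+|b_0|)/T.$$

*Proof.* With $v=(b-b_0)/L$,
$$K_b(x)/K_{b_0}(x)=\big[\cosh v-\tanh((x-b_0)/L)\sinh v\big]^{-2}.$$
This tends to one as $v\to0$, uniformly in $x$. For small $c_0$ we can therefore write $h=1-\chi K_{b_0}$ with $|\chi(x)-1|\le1/2$. Then $|h|\le1-K_{b_0}/2$ and $|1-h|\le2K_{b_0}$.

All products converge uniformly, so $Q_T$ and $e_T$ are holomorphic. By Cauchy's formula, $r^i\sup_{\mathbb D'}|\partial f|$ is at most a constant times the average of $|f|$ over the distinguished boundary of $\mathbb D$. Apply Proposition 2 at each point of that boundary. ∎

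**Lemma 2.** *Let $\mathcal L=\partial_u+G(I)\,z\,\partial_z$. Let $(\hat b,\hat z)$ be a zero of $F_T$ at which $Q_T$ and the denominator below are nonzero. Then*
$$\hat G(I)-G(I)=\frac{\mathcal Le_T-\big[G(I)+\mathcal LQ_T/Q_T\big]e_T}{Q_T+\big[1+z\,\partial_zQ_T/Q_T\big]e_T-z\,\partial_ze_T}\,(\hat b,\hat z,0).\tag{B.1}$$

*Proof.* By (4.2), the left-hand side equals $\mathcal LF_T/(-z\partial_zF_T)$. Put $v=1-zw(b)$. Differentiating (4.1) at $u=0$ gives
$$\mathcal LF_T=v\big[G(I)Q_T+\mathcal LQ_T\big]+\mathcal Le_T,\qquad -z\partial_zF_T=(1-v)Q_T-vz\,\partial_zQ_T-z\,\partial_ze_T.$$
At a zero of $F_T$ we have $v=-e_T/Q_T$. ∎

**Lemma 3.** *Let $h=1-zK_b$ with $b\in\mathbb R$ and $z\in[1,\bar z]$. Then $Gh(\tau_{kj})=1-zw(b-\tau_{kj})$, and every factor in braces in (3.1) lies in $[3q/8,1]$. If $0<\delta\le1/2$, the product of any collection of factors of (3.1) that are all at least $\delta$ is at least*
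$$\delta^{\,C[W(\tau_j+b)+W(\tau_j)]},$$
*where $C$ is absolute.*

*Proof.* The first claim is immediate. The second follows from $-q/8\le h\le1$ and (2.2).

Every factor $f$ is at most one. The sum of $1-f$ over all factors is at most $C[W(\tau_j+b)+W(\tau_j)]$, because $\mathbf 1(|x|\le1)\le CK_0(x)$. Finally, concavity of the logarithm gives $f\ge\delta^{2(1-f)}$ for $f\in[\delta,1]$. ∎

### B.2. Proof of Theorem 1

In this proof constants may depend on the whole model, but not on $T$.

The process $(M,R)$ with its independent marks is ergodic. Indeed, bounded functionals of disjoint time windows are conditionally independent given $(M,R)$, so their averaged correlations reduce to those of functionals of $(M,R)$. The ergodic theorem [7, Chapter 12] then gives, for bounded variables $f_j$ attached to the arrivals in a shift-covariant way,
$$\frac1T\sum_{\tau_j\in[0,T]}f_j\ \to\ \mathrm E\sum_{\tau_j\in[0,1]}f_j\quad\text{a.s.}\tag{B.2}$$

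**$1^0$. There are no low zeros.** Fix any $L$. We claim that, with probability tending to one,
$$F_T(b,z)>0\quad\text{for all }|b|\le1/\delta_T,\quad1\le z\le\min(\bar z,\,z_*-\delta_T).\tag{B.3}$$
In this range $1-zw(\cdot)\ge1-z/z_*\ge\delta_T/3$ for large $T$. Lemma 3 gives
$$U_j\ge(\delta_T/3)^{C[W(\tau_j+b)+W(\tau_j)]}.$$

Since $M$ is simple, there is $\eta\in(0,1)$ such that the arrivals with no other arrival within distance $\eta$ have positive intensity. Let $\mathcal J$ index those in $[0,T]$. Almost surely, for all large $T$, we have $|\mathcal J|\ge cT$ and
$$\sup_{|b|\le T/2}\ \sum_{j\in\mathcal J}W(\tau_j+b)\le\frac C\eta\int_{-T}^{2T}W(t)\,\mathrm dt\le CT.$$
Here we used that $W$ is tame, stationary, ergodic and has finite mean. Jensen's inequality over $j\in\mathcal J$ now gives $(1-zw(b))Q_T\ge c\,\delta_T^{C}$ throughout the range.

The range is covered by $O(1/\delta_T)$ polydiscs from Lemma 1. Hence the supremum of $|e_T|$ over it is $O_P(\delta_T^{-1}T^{-1/2})$. This is $o_P(\delta_T^C)$ by the choice of $\delta_T$, and (B.3) follows.

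**$2^0$. The limit of $Q_T$.** Let $L_0$ be the least integer $L$ for which $z_*<\bar z$. For $L<L_0$, every point of $\mathcal Z_L$ would lie in the range (B.3). These sets are therefore empty with probability tending to one.

From now on $L=L_0$. Then $w_*>8/9$, so Proposition 3 applies. Write $\theta_*=(b_*,z_*,0)$. By (B.2),
$$Q_T\to Q:=\pi\,\mathrm E\sum_{\tau_j\in[0,1]}U_j\quad\text{a.s.}$$
at each point. The $Q_T$ are uniformly bounded and holomorphic on the polydiscs of Lemma 1. By Vitali's theorem, they converge together with their derivatives, uniformly for bounded real $b$, $z\in[1,\bar z]$ and $u=0$.

At $z=z_*$ every $U_j$ is an absolutely convergent product of nonnegative factors. By Proposition 3 and Lemma 3, it vanishes if and only if $\tau_{kj}=b-b_*$ for some $k\ne j$. Since $M$ is simple,
$$Q(\theta_*)>0.\tag{B.4}$$
If $Q(b,z_*)=0$, then almost surely the shift of $M$ by $b-b_*$ is contained in $M$. The two processes have the same finite intensity, so they coincide. Hence
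$$\big(1-z_*w(b)\big)\,Q(b,z_*)=0\quad\Longrightarrow\quad b\in b_*+\mathcal P.\tag{B.5}$$

**$3^0$. The selected zero.** We have $F_T(b_*,1)\ge0$, because $1-K_{b_*}\ge0$. By (4.1), (B.4) and Lemma 1,
$$F_T(b_*,z_*+\delta_T)=-\delta_Tw_*\big[Q(\theta_*)+o(1)\big]+O_P(T^{-1/2}),$$
which is negative with probability tending to one. In that case, for large $T$, the set $\mathcal Z_{L_0}$ contains a point $(b_*,z')$ with $z'\le z_*+\delta_T$. Together with (B.3), this shows that with probability tending to one
$$\hat L=L_0,\qquad\hat z+\delta_T|\hat b|\le z_*+\delta_T(1+|b_*|),\qquad\hat z>z_*-\delta_T.$$
Consequently $|\hat b|\le|b_*|+2$ with probability tending to one, and $\hat z\to z_*$ in probability.

Since $F_T(\hat b,\hat z)=0$, uniform convergence gives $(1-z_*w(\hat b))Q(\hat b,z_*)\to0$ in probability. By continuity, compactness and (B.5),
$$\operatorname{dist}(\hat b,\,b_*+\mathcal P)\to0\quad\text{in probability}.\tag{B.6}$$

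**$4^0$. Linearization.** Suppose $\mathcal P=\{0\}$. Then $(\hat b,\hat z,0)\to\theta_*$ in probability. By Lemma 1, $e_T$ and its derivatives up to order two are $O_P(T^{-1/2})$, uniformly near $\theta_*$. Put $\beta=G(I)+(\mathcal LQ/Q)(\theta_*)$. Lemma 2 gives
$$\hat G(I)-G(I)=\frac{(\mathcal L-\beta)e_T(\theta_*)}{Q(\theta_*)}+o_P(T^{-1/2}).$$

Let $\xi_j=(\mathcal L-\beta)Y_j(\theta_*)$. Write $Y_j=h(\sigma_j)Y_j^-$, where $Y_j^-$ does not involve $\sigma_j$. At $\theta_*$,
$$\xi_j=(\mathcal Lh)(\sigma_j)\,Y_j^-+h(\sigma_j)\,(\mathcal L-\beta)Y_j^-,$$
and
$$\int h\,\mathrm dG=1-z_*w_*=0,\qquad\int\mathcal Lh\,\mathrm dG=G(I)(1-z_*w_*)=0.$$
Thus $\xi_j$ has conditional mean zero given all variables other than $\sigma_j$. By (A.3) and Cauchy's formula, the edge effects are $O_P(1/T)$. Therefore
$$\sqrt T\big(\hat G(I)-G(I)\big)=\frac1{Q(\theta_*)\sqrt T}\sum_{\tau_j\in[0,T]}\xi_j+o_P(1).\tag{B.7}$$

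**$5^0$. The central limit theorem.** Let $\mathcal F$ be generated by $M$, $R$ and all $\varkappa_j,\zeta_l$. Define $\xi_j^{(m)}$ in the same way as $\xi_j$, after deleting from $S$ the departures $t_k$ with $|k-j|>m$.

Given $\mathcal F$, these variables are centered and $2m$-dependent. They are uniformly bounded by Cauchy's formula. By (B.2), the conditional variance of $T^{-1/2}\sum_{\tau_j\in[0,T]}\xi_j^{(m)}$ converges almost surely to
$$v_m=\mathrm E\sum_{\tau_j\in[0,1]}\ \sum_{|k-j|\le2m}\xi_j^{(m)}\xi_k^{(m)}.$$
Sums of uniformly bounded centered variables with a fixed range of dependence are asymptotically normal when the variance per summand has a positive limit [1]. Applying this conditionally, we see that the normalized sum converges in distribution to $\mathcal N(0,v_m)$. If $v_m=0$, the same conclusion follows from Chebyshev's inequality.

It remains to control $\eta_j=\xi_j-\xi_j^{(m)}$, which is also centered given $\mathcal F$. Let $D_k$ denote the change caused by resampling $\sigma_k$. By Cauchy's formula, uniformly in $m$,
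$$|D_k\eta_j|\le d_{jk}:=Ca_j\big[K_{b_*}(t_k-\tau_j)+K_{b_*}(t_k'-\tau_j)\big].$$
By (A.2), $\sum_{\tau_j\in[0,T]}d_{jk}\le C$ for every $k$. The Efron–Stein inequality given $\mathcal F$, followed by stationarity, yields
$$\frac1T\,\mathrm E\Big(\sum_{\tau_j\in[0,T]}\eta_j\Big)^2\le\frac1T\,\mathrm E\sum_k\Big(\sum_{\tau_j\in[0,T]}|D_k\eta_j|\Big)^2\le C\,\mathrm E\sum_{\tau_j\in[0,1]}\sum_k|D_k\eta_j|.$$

The right-hand side does not depend on $T$. Each $D_k\eta_j$ tends to zero as $m\to\infty$, because the products converge uniformly on a polydisc. Moreover, $\mathrm E\sum_{\tau_j\in[0,1]}\sum_kd_{jk}<\infty$ by (A.1) and (A.2). By dominated convergence, the right-hand side tends to zero.

It follows that $(\sqrt{v_m})$ is a Cauchy sequence, so $v_m\to v$ for some $v\ge0$. It also follows that (B.7) converges in distribution to $\mathcal N(0,v/Q(\theta_*)^2)$. The argument applies unchanged to linear combinations over $I_1,\dots,I_n$. This proves (i).

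**$6^0$. Periodic input.** For $d\in\mathcal P$, the sets $\{\tau_j+d\}$ and $\{\tau_j\}$ coincide. So $G$ and $G_d=G(\cdot-d)$ give the same conditional law of $N$ given $(M,R)$, and hence the same law of the data.

Let $d_T$ be the period nearest to $\hat b-b_*$. By step $3^0$, it lies in a fixed finite set with probability tending to one. The distribution $G_d$ has the same $L_0$ and $z_*$ as $G$, and its peak is at $b_*+d$. On the event $\{d_T=d\}$, relation (B.6) shows that $(\hat b,\hat z)$ approaches $(b_*+d,z_*)$.

Apply (B.4) and Lemmas 1 and 2 with $G_d$ in place of $G$. They give $\hat G(I)-G_d(I)=O_P(T^{-1/2})$ on this event. This proves (ii). ∎

### B.3. Proof of Corollary 1

Sufficiency is part of Theorem 1(ii). Conversely, suppose $G$ and $G'$ give the same law. Then there are tight $\mathcal P$-valued functions $d_T,d_T'$ of the data such that $G(I-d_T)-G'(I-d'_T)\to0$ in probability for every bounded interval $I$.

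Along a subsequence, some fixed value $(d,d')$ of $(d_T,d'_T)$ has probability bounded away from zero. Hence $G(I-d)=G'(I-d')$ for all $I$. ∎

### B.4. Proof of Theorem 2

Here $L=1$, constants depend only on $q$, and we may assume $\gamma_T>0$. For $G\in\mathcal G_q$ we have $w(0)\ge1-q/40$, so $z_*\le1+q/16$. Proposition 3 gives $\phi(b_*)\le36/40$, so $|b_*|<1$.

Let $|b|\le1$ and $1\le z\le z_*$, and put $d=b-b_*$. By Proposition 3,
$$1-zw(b-\tau_{kj})\ge\phi(\tau_{kj}-d)/36.$$
We use this bound for the at most $2\rho$ indices with $|\tau_{kj}-d|\le1$. All other factors of $U_j$ are at least $q/36$, and $W\le C\rho$ everywhere. Lemma 3 therefore gives
$$Q_T(b,z)\ge\kappa:=e^{-C\rho}\gamma_T,\qquad|b|\le1,\quad1\le z\le z_*.\tag{B.8}$$
In particular, $\kappa\le2$.

Put $r=e^{-2(x_0+1)}$, which is at most $\inf_IK_b$ for $|b|\le1$. Let $\Delta$ be the supremum of $|e_T|+|\partial_ze_T|+r|\partial_ue_T|$ over $[-1,1]\times[1,\bar z]\times\{0\}$. Lemma 1 gives $\mathrm E\Delta^2\le C\rho/T$. It also gives $|\partial_zQ_T|+r|\partial_uQ_T|\le C$ on this set.

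Suppose $\Delta\le c\kappa^2$ with $c$ small enough, and put $z_1=z_*+4\Delta/\kappa$. Then $z_1\le\bar z$. By (B.8) and the bound on $\partial_zQ_T$, we have $Q_T\ge\kappa/2$ on $[-1,1]\times[1,z_1]$. Therefore
$$F_T(b_*,z_1)\le-2w_*\Delta+\Delta\le0\le F_T(b_*,1).$$
So a zero exists, $\hat z\le z_1$, and $Q_T(\hat b,\hat z)\ge\kappa/2$.

In (B.1), the denominator is at least $\kappa/2-C\Delta/\kappa\ge\kappa/4$. The numerator is at most $C\Delta/(r\kappa)$ in modulus. Thus
$$|\tilde G(I)-G(I)|\le\frac{C\Delta}{r\kappa^2}.$$
The same bound holds when $\Delta>c\kappa^2$, since the error never exceeds one. Squaring and taking expectations completes the proof. ∎

### B.5. Proof of Theorem 3

We construct two service time distributions and two priors on $R$. The contamination will hide the difference between the distributions exactly, except when no spurious point is retained.

Let $\ell=\sqrt q/7$. Let $\psi=1$ on $I=[0,\ell/2]$ and $\psi=-1$ on $(\ell/2,\ell]$. For $0<\alpha\le1-\sqrt q$, let $G_\pm$ have density $(1\pm\alpha\psi)/\ell$ on $[0,\ell]$. Then $G_\pm\in\mathcal G_q$ and $G_+(I)-G_-(I)=\alpha$.

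Put $k=\lfloor\rho\rfloor-1$. For $n=1,\dots,k$, define probabilities $m_n$ proportional to $q^{-n/2}$, and numbers
$$c_n=\sum_{i=0}^{k-n}q^{i/2}\le\frac1{1-\sqrt q}.$$
Under hypothesis $\pm$, candidates are placed independently in the windows $\tau_j+[0,\ell]$. A window receives $n$ independent points with probability $m_n$. Of these, $n-1$ are uniform and one has density $(1\mp\alpha c_n\psi)/\ell$. Every realization satisfies (2.1).

For a test function $h$ on $[0,\ell]$, put
$$\mu=\frac1\ell\int h,\qquad\nu=\frac1\ell\int\psi h,\qquad y=q+p\mu.$$
Define the polynomials $P(y)=\sum_nm_ny^n$ and $V(y)=\sum_nm_nc_ny^{n-1}$. Since $m_nc_n=\sum_{i=0}^{k-n}m_{n+i}q^i$, we have
$$P(y)-P(q)=(y-q)V(y)=p\mu V(y).$$
The generating functional of the points of $S$ in one window is therefore
$$(\mu\pm\alpha\nu)\big[P(y)\mp\alpha p\nu V(y)\big]=\mu P(y)-\alpha^2p\nu^2V(y)\pm\alpha\nu P(q).$$

Only the last term depends on the sign, and it is linear in $h$. So the two laws agree except on one-point configurations, where their densities are $P(q)(1\pm\alpha\psi)/\ell$. Their squared Hellinger distance is
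$$P(q)\big(\sqrt{1+\alpha}-\sqrt{1-\alpha}\big)^2\le2\alpha^2P(q)\le\frac{2\alpha^2q^{k/2}}{1-\sqrt q},$$
where we used $m_n\le q^{(k-n)/2}$.

The data are a function of at most $2T$ independent windows. Choose $\alpha=c\min\{1,(q^{k/2}T)^{-1/2}\}$, with $c=c(q)$ so small that the total variation distance between the two laws of the data is at most $1/2$. The two-point bound shows that every estimator has mean squared error at least $\alpha^2/16$ under one of the two priors. The supremum over deterministic $R$ is at least as large. Since $k\ge\rho-2$, the theorem follows. ∎

## References

[1] Berk, K.N. (1973). A central limit theorem for $m$-dependent random variables with unbounded $m$. *Ann. Probab.* **1** 352–354.

[2] Blanghaps, N., Nov, Y. and Weiss, G. (2013). Sojourn time estimation in an $M/G/\infty$ queue with partial information. *J. Appl. Probab.* **50** 1044–1056.

[3] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford: Oxford Univ. Press.

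[4] Brillinger, D.R. (1974). Cross-spectral analysis of processes with stationary increments including the stationary $G/G/\infty$ queue. *Ann. Probab.* **2** 815–827.

[5] Brown, M. (1970). An $M/G/\infty$ estimation problem. *Ann. Math. Stat.* **41** 651–654.

[6] Cox, D.R. and Lewis, P.A.W. (1972). Multivariate point processes. In *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, Vol. III, 401–448. Berkeley: Univ. California Press.

[7] Daley, D.J. and Vere-Jones, D. (2008). *An Introduction to the Theory of Point Processes*, Vol. II, 2nd ed. New York: Springer.

[8] Goldenshluger, A. (2016). Nonparametric estimation of the service time distribution in the $M/G/\infty$ queue. *Adv. in Appl. Probab.* **48** 1117–1138.

[9] Goldenshluger, A. (2018). The $M/G/\infty$ estimation problem revisited. *Bernoulli* **24** 2531–2568.

[10] Goldenshluger, A. and Koops, D.T. (2019). Nonparametric estimation of service time characteristics in infinite-server queues with nonstationary Poisson input. *Stoch. Syst.* **9** 183–207.

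[11] Jensen, J.L. and Künsch, H.R. (1994). On asymptotic normality of pseudo likelihood estimates for pairwise interaction processes. *Ann. Inst. Statist. Math.* **46** 475–486.

[12] Milne, R.K. (1970). Identifiability for random translations of Poisson processes. *Z. Wahrsch. Verw. Gebiete* **15** 195–201.

[13] Mori, T. (1975). Ergodicity and identifiability for random translations of stationary point processes. *J. Appl. Probab.* **12** 734–743.

[14] Pitman, J. (1997). Probabilistic bounds on the coefficients of polynomials with only real zeros. *J. Combin. Theory Ser. A* **77** 279–303.

[15] Ross, S.M. (1970). Identifiability in $GI/G/k$ queues. *J. Appl. Probab.* **7** 776–780.

[16] Schweer, S. and Wichelhaus, C. (2015). Nonparametric estimation of the service time distribution in the discrete-time $GI/G/\infty$ queue with partial information. *Stochastic Process. Appl.* **125** 233–253.
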